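# Accurate Langevin Thompson Sampling Has Linear Regret with ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin Monte Carlo Thompson sampling (LMC-TS) replaces the Laplace approximation by a Markov chain that targets the posterior itself. Xu et al. (2022) bounded its regret for linear rewards and left neural bandits open. We show that with ReLU networks the posterior itself fails to explore. Consider any fully connected ReLU network with at least three inputs and six units per hidden layer, any independent centered Gaussian prior, and any temperature. Accurate posterior sampling then has linear regret on a realizable problem with two arms per round and i.i.d. arm sets. One problem serves for all networks with two or more hidden layers. At fixed depth, the worst-case regret over $T$ rounds is $T^{1-o(1)}$ whenever the width and the tuning parameters are subpolynomial in $T$. The cause is an Occam factor: the posterior probability of trying an arm surrounded by linear data is $\widetilde O(t^{-d/2})$, which is summable for $d\ge3$. In contrast, a one-hidden-layer network with a polynomial activation attains $\widetilde O(\sqrt T)$ regret at a width independent of $T$.

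## 1 Introduction

In a contextual bandit, a learner repeatedly receives a set of arms described by feature vectors, plays one, and sees a noisy reward. The mean reward is an unknown function of the features. It was first modeled as linear or generalized linear (Abbasi-Yadkori et al., 2011; Filippi et al., 2010), and is now often modeled by a neural network (Riquelme et al., 2018; Zhou et al., 2020).

A learner has to keep trying arms that look inferior but may not be. Optimistic algorithms do so through confidence sets. Thompson sampling (Thompson, 1933) acts greedily on a draw from the posterior. For a neural network that posterior is intractable, so it is usually replaced by a Gaussian. The guarantee of W. Zhang et al. (2021) for this approach needs a width polynomial in the horizon, which keeps the network close to its linearization.

Xu et al. (2022) proposed to remove the approximation by sampling with Langevin Monte Carlo. They proved $\widetilde O(d^{3/2}\sqrt T)$ regret for linear rewards, reported strong results with small networks, and asked for a theory of the generalized linear and neural cases. The method has since been carried to reinforcement learning (Ishfaq et al., 2024), and tempered posteriors have been analyzed in generalized linear bandits (Jaiswal et al., 2026). Other work studies how to sample neural posteriors (Kumar et al., 2025; Tiwary et al., 2026). This leaves a basic question: if the chain does reach the posterior of a ReLU network, is the regret sublinear?

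**Our approach:** We answer in the negative by comparing two volumes in weight space. A ReLU network matches a linear function to accuracy $\epsilon$ with prior probability of order at least $\epsilon^{d+1}$, since it can keep all its kinks away from the data. We prove that matching the same function around a point, while rising above it at that point, has prior probability $\widetilde O(\epsilon^{2d+1})$ at every depth and width. After $t$ rounds $\epsilon\approx t^{-1/2}$, so the posterior explores that point with probability $\widetilde O(t^{-d/2})$.

**Contributions.**

- We prove that accurate LMC-TS has linear regret with every ReLU architecture above a minimal size, on a fixed realizable problem. At fixed depth we also give a lower bound whose constants are polynomial in the width and the tuning parameters (Theorem 4.2).
- We show that variance inflation, the standard remedy in linear bandits, does not restore a $\sqrt T$ rate. Even with a temperature tuned to the horizon, the regret is $\widetilde\Omega(T^{d/(d+1)})$ (Theorem 4.3).
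- We show that nonconvexity alone is not the cause. With one hidden layer and any nonconstant polynomial activation, the same algorithm has $\widetilde O(\sqrt T)$ regret at a fixed width (Theorem 4.4).

**Notation.** We write $z_+=\max(z,0)$ and $\|v\|_V^2=v^\top Vv$. The coordinates of $\mathbf x$ are $x_1,\dots,x_d$, and $\mathbf e_1$ is the first basis vector. The letter $C$ denotes constants that depend only on the dimension $d$ and the depth $H$, and may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithms.

## 2 Preliminary

**Neural Contextual Bandits.** In round $t$ the learner sees a finite set $\mathcal X_t\subset\mathbb R^d$, plays $\mathbf x_t\in\mathcal X_t$, and observes $r_t=f^*(\mathbf x_t)+\xi_t$. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{\mathbf x\in\mathcal X_t}f^*(\mathbf x)-f^*(\mathbf x_t)\Big).$$
The reward model is a ReLU network with $H\ge1$ hidden layers:
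$$h_0=\mathbf x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=(z_l)_+,\qquad f_\theta(\mathbf x)=W_{H+1}h_H+b_{H+1}.$$
The vector $\theta$ collects all weights and biases. The problem is *realizable* if $f^*$ agrees with some $f_\theta$ on all arms.

**Langevin Monte Carlo Thompson Sampling.** Let $\Pi$ be a prior under which the coordinates of $\theta$ are independent, centered, nondegenerate Gaussians. The posterior at inverse temperature $\beta>0$ is
$$\pi_t(d\theta)\propto\exp\Big(-\beta\sum_{s<t}\big(f_\theta(\mathbf x_s)-r_s\big)^2\Big)\,\Pi(d\theta).\tag{1}$$
LMC-TS runs a Langevin chain aimed at $\pi_t$. It then plays an arm maximizing $f_{\theta_t}$, where $\theta_t$ is the last iterate. Ties are broken uniformly at random.

The neural loss of Xu et al. (2022), with weight decay $\lambda$, is the case in which all prior variances equal $1/(2\beta\lambda)$. For Gaussian noise of variance $\sigma^2$, the Bayes posterior has $2\beta\sigma^2=1$. Smaller $\beta$ inflates the variance.

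Let $\delta_t$ bound, for every history, the total variation distance between the conditional law of $\theta_t$ and $\pi_t$. Exact sampling has $\delta_t=0$. Throughout, $\Gamma\ge2$ is any upper bound on all of the following:

- the hidden widths;
- the prior standard deviations and their reciprocals;
- $\beta$ and $\sum_t\delta_t$.

## 3 A Neural Bandit with a Hidden Arm

### 3.1 The Instance

Fix $d\ge3$, scales $\rho,\kappa\in(0,1]$, and probabilities $q_t\in[0,1/2]$. Put $|\mathbf x|_\circ=\|\mathbf x\|_1$ if $H\ge2$, and $|\mathbf x|_\circ=|x_1|$ if $H=1$. Define
$$\Omega=\{\mathbf x:|\mathbf x|_\circ\ge\rho,\ \|\mathbf x\|_1\le3\rho\},\qquad \ell(\mathbf x)=\kappa x_1,\qquad f^*(\mathbf x)=\ell(\mathbf x)+3(\rho-|\mathbf x|_\circ)_+ .$$
Let $\nu$ be the uniform distribution on $\Omega$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. Arm sets are independent across rounds and come in two kinds.

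- With probability $1-q_t$, the round is *ordinary* and offers two independent arms drawn from $\nu$.
- With probability $q_t$, the round is a *test* and offers $\{\mathbf 0,\,2\rho\mathbf e_1\}$.

The reward equals $\ell$ on every arm except the origin. In a test, the origin is the better arm by at least $\rho$.

If all hidden widths are at least $2d$, the instance is realizable with parameters bounded by $6$. For $H\ge2$, the first layer computes the units $(\pm x_i)_+$. The second computes $(x_1+3)_+$ and $(\rho-\|\mathbf x\|_1)_+$, and later layers copy these two values. For $H=1$, use $(x_1+3)_+$ together with
$$(\rho-|x_1|)_+=(x_1+\rho)_+-2(x_1)_++(x_1-\rho)_+ .$$

### 3.2 Implication to the Posterior

The origin can be played only if $\theta_t$ lies in
$$\mathcal O=\{\theta:f_\theta(\mathbf 0)\ge f_\theta(2\rho\mathbf e_1)\}.$$
This set competes with the networks that simply continue $\ell$ through the origin:
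$$\mathcal A_\epsilon=\{\theta:|f_\theta(\mathbf x)-\ell(\mathbf x)|\le\epsilon\text{ whenever }\|\mathbf x\|_1\le3\rho\}.$$
We use the condition
$$\rho,\kappa\ge1/\Gamma,\qquad \Pi(\mathcal A_\epsilon)\ge\epsilon^{d+1}/\Gamma\quad\text{for all }\epsilon\in(0,1].\tag{2}$$

**Lemma 3.1.** Let all hidden widths be at least $2d$.

(a) For any $\rho,\kappa\in(0,1]$, condition (2) holds once $\Gamma$ is large enough.

(b) There are $\rho,\kappa\in(0,1]$ for which (2) holds with $\Gamma^C$ in place of $\Gamma$.

The next proposition is our main estimate. It does not depend on how arms are selected.

**Proposition 3.2.** Let all hidden widths be at least $2d$, and assume (2) and $2\beta\sigma^2\le1$. Generate the arm sets as above, but let the mean reward be $\ell$ everywhere. Then for every policy and every $t$,
$$\mathbb E\,\pi_t(\mathcal O)\le p_t:=\big(\Gamma\log(et)\big)^C(\beta t)^{-d/2}.$$

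A deep network can contain a unit that is silent on $\Omega$ and active at the origin. The data say nothing about the outgoing weight of such a unit, so one might expect the uncertainty at the origin to persist. However, isolating the origin takes kinks in $d$ independent directions, and these kinks cross $\Omega$. The network must also carry the nonconstant function $\ell$ to its output, so each kink is visible in the data unless some weights are finely tuned. The proof shows that no cancellation between units or layers makes this tuning cheaper.

## 4 Theoretical Analysis of LMC-TS for Neural Contextual Bandits

We study LMC-TS in the regime it is designed to reach.

**Assumption 4.1.** The sampling errors satisfy $\sum_t\delta_t<\infty$.

In the first theorem the instance has $d=3$. If the network has more inputs, the remaining ones are set to zero.

**Theorem 4.2.** Consider a ReLU network of any depth, with at least three inputs and at least six units in each hidden layer. Let Assumption 4.1 hold and let $2\beta\sigma^2\le1$.

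(i) On the i.i.d. instance with $\rho=\kappa=1$ and $q_t=1/2$,
$$\liminf_{T\to\infty}R(T)/T>0 .$$

(ii) Modify this instance by setting $q_t=0$ for $t\le\tau$. The probability that the origin is *ever* played tends to $0$ as $\tau\to\infty$.

(iii) If also $1/\beta\le\Gamma$, there is an instance with constant $q_t$ on which
$$R(T)\ge T/\Gamma^C\qquad\text{for all }T\ge\Gamma^C,$$
where $C$ depends only on the depth.

The condition $2\beta\sigma^2\le1$ covers the Bayes posterior and every inflation of it. With noiseless rewards it covers every temperature. Apart from the noise level, the instance in (i) depends only on whether $H=1$ or $H\ge2$.

The rate in (i) can be very small, and (iii) quantifies the failure. At fixed depth, $\Gamma=T^{o(1)}$ gives worst-case regret $T^{1-o(1)}$. A guarantee of order $T^{1-c}$ therefore requires the width or a tuning parameter to be polynomial in $T$, even though six units per layer represent the reward exactly.

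Raising the temperature polynomially does not recover $\sqrt T$ either.

**Theorem 4.3.** Let $d\ge3$, let all hidden widths be at least $2d$, and let Assumption 4.1 hold. For every $T\ge\Gamma^C$ and every $\beta\in(0,\Gamma]$, there is a noiseless two-armed instance, realizable with parameters bounded by $6$, on which
$$R(T)\ge T^{d/(d+1)}\big/(\Gamma\log T)^C .$$

Changing the activation changes the answer.

**Theorem 4.4.** Take one hidden layer and replace the ReLU by a polynomial of degree $k\ge1$. Let the width be at least $3kn^3$, where $n=\binom{d+k}{k}$. Suppose that the problem is realizable, the arm sets are chosen adaptively from a fixed ball, and the noise is conditionally $1$-sub-Gaussian. Under Assumption 4.1, with $T\ge3$ and $\beta=1/\log T$,
$$R(T)\le c\sqrt T\log^{3/2}T .$$
The constant $c$ depends only on the network, the prior, $f^*$, the ball and $\sum_t\delta_t$.

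The case $k=2$ includes the quadratic rewards used as a benchmark by Xu et al. (2022).

**Remark 4.5.** Several other failures of Thompson sampling are known. Phan et al. (2019) obtain linear regret from sampling error, whereas Theorem 4.2 allows exact sampling. Hamidi and Bayati (2020) treat linear bandits, where inflation repairs the algorithm. T. Zhang (2022) builds a finite model class on which the regret is large because optimistic models have small prior mass. To our knowledge, Theorem 4.2 is the first such result for standard networks with standard priors. Its regret stays linear at all large horizons and under any fixed inflation.

The instances themselves are easy. For a fixed network class with bounded weights and two arms, inverse gap weighting has $\widetilde O(\sqrt T)$ regret (Foster and Rakhlin, 2020). Bayesian regret bounds (Russo and Van Roy, 2016; Neu et al., 2022) are not contradicted, because they average over $f^*$.

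**Remark 4.6.** That prior volume favors simple explanations is the Occam factor of MacKay (1992). Singular learning theory studies the corresponding exponents (Watanabe, 2009). Nagayasu and Watanabe (2023) bound such volumes from below for deep ReLU networks, as Lemma 3.1(a) does in a simple case. Our argument also needs an upper bound on the volume of *all* optimistic explanations. Foong et al. (2020) showed that some approximate posteriors of shallow ReLU networks lack uncertainty between regions of data. Proposition 3.2 shows that the exact posterior eventually lacks it too.

**Remark 4.7.** The sampling error need not vanish. Suppose only that the $\chi^2$-divergence of the law of $\theta_t$ from $\pi_t$ is at most $\Gamma$ in every round. By Cauchy–Schwarz, $p_t+\delta_t$ can be replaced by $\sqrt{(1+\Gamma)p_t}$ in the proof of Theorem 4.2. This is summable for $d=5$, so the conclusions hold with five inputs and ten units per layer.

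## 5 Conclusions

The regret guarantee of LMC-TS for linear rewards does not extend to ReLU networks of fixed size. Once the sampler is accurate, the posterior's preference for simple functions can end exploration permanently. A guarantee for such networks must rest on something besides sampling accuracy, such as an explicit optimistic term (T. Zhang, 2022) or assumptions on the arms.

Our lower bounds do not cover chains that stay far from equilibrium, which may include the short chains used in practice. They also do not cover leaky ReLU or smooth nonpolynomial activations. We have not optimized the exponents $C$.

## A Proof of the Regret Bounds

The lower bounds rest on the following volume estimate, which is proved in Appendix B.

**Lemma A.1.** Let all hidden widths be at least $2d$, let $\rho,\kappa\ge1/\Gamma$, and let $B\ge\Gamma$. Put $\alpha=(2B^2)^{-H-4}$ and $\eta=\frac12(\alpha/3)^d$. For every $\epsilon\in(0,1/2]$,
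$$\Pi\big\{\theta\in\mathcal O:\ \|\theta\|_\infty\le B,\ \nu(|f_\theta-\ell|>\epsilon)\le\eta\big\}\le B^C\log^H(1/\epsilon)\,\epsilon^{2d+1}.$$

**Proof of Proposition 3.2.** Put $G=\Gamma\log(et)$ and $\epsilon=G^{C_1}(\beta t)^{-1/2}$, where $C_1\ge1$ is chosen below. If $\epsilon>1/\Gamma$, the claimed bound exceeds $1$ for large $C$. So assume $\epsilon\le1/\Gamma$. Then $t\ge2$, $\beta\epsilon^2\le1$ and $\log(1/\epsilon)\le G$.

Write $g_\theta=f_\theta-\ell$. The posterior has density with respect to $\Pi$ proportional to
$$\Lambda(\theta)=\exp\Big(\beta\sum_{s<t}\big(2\xi_sg_\theta(\mathbf x_s)-g_\theta(\mathbf x_s)^2\big)\Big).$$
Since $2\beta\sigma^2\le1$, every real $g$ satisfies
$$\mathbb E\,e^{\beta(2\xi g-g^2)}\le1,\qquad \mathbb E\,e^{\beta(2\xi g-g^2)/2}\le e^{-\beta g^2/4}.\tag{3}$$

*The normalizing constant.* Let $\epsilon_0=(\beta t)^{-1/2}/G$, and let $\bar g$ be the mean of $g_\theta$ under $\Pi(\cdot\mid\mathcal A_{\epsilon_0})$. Jensen's inequality gives
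$$\int\Lambda\,d\Pi\ge\Pi(\mathcal A_{\epsilon_0})\exp\Big(-1+2\beta\sum_{s<t}\xi_s\bar g(\mathbf x_s)\Big).$$
The random term in the exponent is sub-Gaussian with variance proxy $4\beta^2\sigma^2t\epsilon_0^2\le2/G^2$. It is below $-2d$ with probability at most $e^{-d^2G^2}\le\epsilon^d$. By (2), with probability at least $1-\epsilon^d$,
$$\int\Lambda\,d\Pi\ge G^{-C}\epsilon^{d+1}.\tag{4}$$

*Networks that fit badly.* Choose $B=G^C$, with exponent independent of $C_1$, such that
$$\Pi(\|\theta\|_\infty>B)\le e^{-(2d+1)G}\le\epsilon^{2d+1}.$$
With $\eta$ as in Lemma A.1, set
$$\mathcal F=\{\theta:\|\theta\|_\infty\le B,\ \nu(|g_\theta|>\epsilon)>\eta\}.$$
Fix $\theta\in\mathcal F$. In each round, with conditional probability at least $\eta^2/2$, both arms have $|g_\theta|>\epsilon$. By (3) and the inequality $1-e^{-a/4}\ge a/8$ for $a\in[0,1]$,
$$\mathbb E\,\Lambda(\theta)^{1/2}\le(1-\eta^2\beta\epsilon^2/16)^{t-1}\le\exp(-\eta^2G^{2C_1}/32).$$

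Except with probability $\epsilon^d$, we have $|\beta\xi_s|\le G^C$ for all $s<t$. On that event, $\log\Lambda$ is $tG^C$-Lipschitz on the cube $\|\theta\|_\infty\le B$. There are at most $C\Gamma^2$ parameters. Hence $\mathcal F$ contains a deterministic net of at most $\exp(G^C)$ points that approximates $\log\Lambda$ to within $1$ on $\mathcal F$.

Neither the size of this net nor $\eta$ depends on $C_1$. For $C_1$ large, Markov's inequality and a union bound over the net give, with probability at least $1-2\epsilon^d$,
$$\sup_{\theta\in\mathcal F}\Lambda(\theta)\le\epsilon^{2d+1}.\tag{5}$$

*The remaining optimistic networks.* By (3) and Lemma A.1,
$$\mathbb E\int_{\mathcal O\setminus\mathcal F}\Lambda\,d\Pi\le\Pi(\mathcal O\setminus\mathcal F)\le G^C\epsilon^{2d+1}.$$
Combining this with (4) and (5) gives $\mathbb E\,\pi_t(\mathcal O)\le3\epsilon^d+G^C\epsilon^d$, as claimed. ∎

**Proof of Theorem 4.2.** Let $\tau^*$ be the first round in which the origin is played. Couple the runs with mean rewards $f^*$ and $\ell$ by using the same randomness. They coincide until the reward of round $\tau^*$ is revealed. The kind of round $t$ is independent of $\theta_t$, so Proposition 3.2 gives
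$$\mathbb P(\tau^*<\infty)\le S:=\sum_tq_t(p_t+\delta_t).$$
Each test before $\tau^*$ costs at least $\rho$. Therefore
$$R(T)\ge\rho\sum_{t\le T}\big(q_t\,\mathbb P(\tau^*\ge t)-\mathbb P(\tau^*=t)\big)\ge\rho\Big((1-S)\sum_{t\le T}q_t-1\Big).\tag{6}$$

For (ii), enlarge $\Gamma$ according to Lemma 3.1(a). Since $d=3$, the series $\sum_t(p_t+\delta_t)$ converges. Hence $S\to0$ as $\tau\to\infty$.

For (i), choose $\tau$ so that $S\le1/2$ in (ii). The first $\tau$ rounds of the i.i.d. instance are all ordinary with probability $2^{-\tau}$. Conditionally on this event, it is the instance of (ii). Thus
$$R(T)\ge2^{-\tau}\big((T-\tau)/4-1\big).$$

For (iii), take $\rho,\kappa$ from Lemma 3.1(b). Since $1/\beta\le\Gamma$, we have $\sum_t(p_t+\delta_t)\le\Gamma^C$. Set $q_t=q=\Gamma^{-C}/2$, so that $S\le1/2$. Then (6) gives $R(T)\ge\rho qT/4$ for $T\ge4/q$. ∎

**Proof of Theorem 4.3.** First suppose $\beta T\ge T^{2/(d+1)}$. Take $\rho,\kappa$ from Lemma 3.1(b). Then
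$$\sum_{T/2<t\le T}(p_t+\delta_t)\le(\Gamma\log T)^C\,T^{1/(d+1)}=:\frac1{2q}.$$
Set $q_t=q$ in these rounds and $q_t=0$ otherwise. By (6), $R(T)\ge\rho(qT/4-1)$, which gives the claim for $T\ge\Gamma^C$.

Now suppose $\beta T<T^{2/(d+1)}$. In every round offer $\{\mathbf e_1,-\mathbf e_1\}$, with reward $\Delta x_1$. Here $\Delta=T^{-1/(d+1)}N^{-1/2}$, and $N\ge4$ is chosen below. Put
$$Q=\beta\sum_{s<t}f_\theta(\mathbf x_s)^2,\qquad Y=2\beta\sum_{s<t}f_\theta(\mathbf x_s)r_s .$$
The posterior density with respect to $\Pi$ is proportional to $e^{-Q+Y}$. By Cauchy–Schwarz, $|Y|\le2\sqrt{Q/N}$.

With prior probability at least $1/2$, all hidden parameters are bounded by $C\Gamma^2$. If in addition all output parameters are bounded by $(\Gamma T)^{-C}$, then $Q\le1$. Hence $\Pi(Q\le1)\ge\exp(-(\Gamma\log T)^C)$. The exponent $-Q+Y$ is at least $-2$ on $\{Q\le1\}$ and at most $-N/2$ on $\{Q>N\}$. Taking $N$ to be a large enough power of $\Gamma\log T$ gives $\pi_t(Q\le N)\ge1/2$.

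Negating the output layer preserves $\Pi$ and $Q$, and reverses the preference between the two arms. On $\{Q\le N\}$ it changes the density by a factor of at most $e^4$. So an exact sample selects the worse arm with probability at least $c_0=1/(2+2e^4)$. It follows that $R(T)\ge2\Delta(c_0T-\Gamma)$, which gives the claim. ∎

**Proof of Theorem 4.4.** In this proof, $c$ denotes positive constants with the dependence stated in the theorem. Write $f_\theta(\mathbf x)=\langle\vartheta,\chi(\mathbf x)\rangle$, where $\chi(\mathbf x)\in\mathbb R^n$ lists the monomials of degree at most $k$. Let $\vartheta^*$ represent $f^*$, and put $v=\vartheta-\vartheta^*$.

*The induced prior.* Given the hidden layer, $\vartheta\sim\mathcal N(0,\Xi)$ with $\Xi\succeq c^{-1}\sum_j\psi_j\psi_j^\top$, where $\psi_j$ is the coefficient vector of unit $j$. Translates of the activation span all univariate polynomials of degree at most $k$. Hence the possible values of $\psi_j$ span $\mathbb R^n$.

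For a block of $n$ units, the matrix $\Psi$ of their coefficient vectors therefore has a determinant that is a nonzero polynomial of degree at most $nk$ in the hidden parameters. Its least singular value is at least $|\det\Psi|/\|\Psi\|^{n-1}$, and $\|\Psi\|$ has all moments. By Lemma C.2, this singular value is below $u\le1$ with probability at most $cu^{1/(2nk)}$.

There are $3kn^2$ independent blocks, so $\mathbb P(\lambda_{\min}(\Xi)\le u)\le cu^{3n/4}$. Thus $\mathbb E\,\lambda_{\min}(\Xi)^{-n/2}<\infty$. For every $\Sigma\succeq0$, Gaussian integration now gives
$$\mathbb E_\Pi\,e^{-\|v\|_\Sigma^2/2}\le\mathbb E\det(I+\Xi\Sigma)^{-1/2}\le c\det(I+\Sigma)^{-1/2}.\tag{7}$$
The prior density of $v$ is a mixture of nondegenerate Gaussian densities, so it is at least $1/c$ on the unit ball.

*Optimism and concentration.* Put $\chi_s=\chi(\mathbf x_s)$ and
$$\Sigma_t=\beta\sum_{s<t}\chi_s\chi_s^\top,\qquad \varepsilon=T^{-3(k+1)},\qquad V_t=\varepsilon I+\Sigma_t,\qquad J_t=\det(I+\Sigma_t)^{-1/2}.$$
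Note that $J_t\ge T^{-n/2}/c$. By Lemma C.3 and Markov's inequality, with probability at least $1-2/T$,
$$\Big\|\beta\sum_{s<t}\xi_s\chi_s\Big\|_{V_t^{-1}}\le c,\qquad \sum_{s<t}\xi_s^2\le T^2 .$$
Fix such a history. The likelihood ratio against $\vartheta^*$ satisfies
$$\log\Lambda=2\beta\sum_{s<t}\xi_s\langle\chi_s,v\rangle-\|v\|_{\Sigma_t}^2\le T^2 .$$
Since $\vartheta$ is a polynomial of degree $k+1$ in Gaussians, the region $\varepsilon\|v\|^2>1$ has prior mass at most $ce^{-T^3/c}$. It contributes at most $cJ_t/T$ to $\int\Lambda\,d\Pi$. Outside that region,
$$-c-\tfrac32\|v\|_{\Sigma_t}^2\le\log\Lambda\le c-\tfrac12\|v\|_{\Sigma_t}^2 .$$
By (7), $\int\Lambda\,d\Pi\le cJ_t$. Each half of the ellipsoid $\|v\|_{I+\Sigma_t}\le1$ contributes at least $J_t/c$ to this integral. Consequently, for an optimal arm $\mathbf x_t^*$,
$$\pi_t\big(\langle v,\chi(\mathbf x_t^*)\rangle\ge0\big)\ge1/c,\qquad \pi_t\big(\|v\|_{V_t}^2>c\log T\big)\le c/T.\tag{8}$$

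*Summing the regret.* We use the unsaturated-arm argument of Agrawal and Goyal (2013), and may assume that $T$ is large. Let $\Delta_t(\mathbf x)\le\Delta_{\max}$ be the gap of an arm, and set
$$w_t(\mathbf x)=\min\big\{\Delta_{\max},\ \sqrt{c\log T}\,\|\chi(\mathbf x)\|_{V_t^{-1}}\big\}.$$
Let $\bar{\mathbf x}$ minimize $w_t$ among the arms with $\Delta_t\le w_t$.

When $\|v\|_{V_t}^2\le c\log T$, the greedy choice gives $\Delta_t(\mathbf x_t)\le2w_t(\bar{\mathbf x})+w_t(\mathbf x_t)$. If the sample is also optimistic at $\mathbf x_t^*$, then $\Delta_t(\mathbf x_t)\le w_t(\mathbf x_t)$, and so $w_t(\mathbf x_t)\ge w_t(\bar{\mathbf x})$. By (8), both events occur together with probability at least $1/c$. Accounting for sampling error and for the excluded histories,
$$\mathbb E\,\Delta_t(\mathbf x_t)\le c\,\mathbb E\,w_t(\mathbf x_t)+c/T+c\,\delta_t .$$
Lemma C.3 gives $\sum_t\min\{1,\beta\|\chi_t\|_{V_t^{-1}}^2\}\le c\log T$. By Cauchy–Schwarz,
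$$\sum_tw_t(\mathbf x_t)\le c\sqrt{\beta^{-1}\log T}\,\sqrt{T\log T}=c\sqrt T\log^{3/2}T.\qquad∎$$

## B Proof of Technical Lemmas

### B.1 Activation Patterns

The *pattern* of $f_\theta$ at $\mathbf x$ is $D=(D_1,\dots,D_H)$, where $D_l$ is diagonal with entries $\mathbf 1\{z_{l,j}(\mathbf x)>0\}$. For any pattern $D$, define
$$u_{H+1}^D=1,\qquad u_l^D=D_lW_{l+1}^\top u_{l+1}^D\quad(1\le l\le H),\qquad u_0^D=W_1^\top u_1^D .$$
For fixed $D$, the vector $u_l^D$ depends only on $W_{l+1},\dots,W_{H+1}$. On the points with pattern $D$, the network equals the affine function with slope $u_0^D$ and intercept $b_{H+1}+\sum_{l=1}^H\langle u_l^D,b_l\rangle$.

**Lemma B.1.** Fix $n\le C$ distinct coordinates $\theta_{i_1},\dots,\theta_{i_n}$, called *pivots*.

(a) If all other coordinates are fixed while $\mathbf x$ and the pivots vary, at most $\Gamma^C$ patterns occur.

(b) Let $c_j(\theta;D,D')$ be measurable functions such that $c_j$ does not depend on $\theta_{i_j},\dots,\theta_{i_n}$. Let $\mathcal E$ be the event that, for each $j$, some patterns $D,D'$ of $f_\theta$ satisfy $|\theta_{i_j}-c_j(\theta;D,D')|\le\gamma_j$. Then $\Pi(\mathcal E)\le\Gamma^C\prod_j\gamma_j$.

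**Proof.** For (a) we count layer by layer, as in Bartlett et al. (1999). Given $D_1,\dots,D_{l-1}$, the entries of $z_l$ are at most $\Gamma$ polynomials of degree at most $H+1$ in $d+n$ variables. By Lemma C.1, there are at most $\Gamma^C$ possibilities for $D_l$.

For (b), condition on the coordinates that are not pivots. By (a), there are at most $\Gamma^C$ ways to assign a pair of patterns to each pivot. For each assignment, integrate over $\theta_{i_n}$, then $\theta_{i_{n-1}}$, and so on. Each prior density is at most $\Gamma$, so the integral over $\theta_{i_j}$ is at most $2\Gamma\gamma_j$. ∎

We call $c_j$ the *center* and $\gamma_j$ the *radius* of the pivot. Pivots arise in the following way. An inequality $|\langle w,v\rangle-a|\le\gamma$ with $v\ne0$ confines the entry $w_i$ for which $|v_i|=\|v\|_\infty$. Its radius is $\gamma/\|v\|_\infty$, and its center is $(a-\sum_{i'\ne i}w_{i'}v_{i'})/v_i$. A center is set to $0$ wherever its formula is undefined.

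### B.2 Proof of Lemma A.1

Write $a\lesssim b$ for $a\le B^Cb$. We may assume $\epsilon\le B^{-C}$ for a large $C$, since the claim is otherwise trivial. Fix $\theta$ in the set to be bounded, and write $f=f_\theta$.

**Step 1: good patterns.** Let $\mathcal Y=\{\mathbf y:\|\mathbf y\|_1=2\rho\}$ if $H\ge2$, and $\mathcal Y=\{\pm2\rho\mathbf e_1\}$ if $H=1$. For $\mathbf y\in\mathcal Y$, the cube $\|\mathbf x-\mathbf y\|_\infty\le\alpha$ lies in $\Omega$ and has $\nu$-measure at least $2\eta$. So $|f-\ell|\le\epsilon$ on at least half of it.

By Lemma B.1(a), $f$ has at most $N=\Gamma^C$ patterns. Hence a single pattern occupies a fraction at least $1/(2N)$ of the cube on which $|f-\ell|\le\epsilon$.

An affine function with slope $v$ is at most $\epsilon$ in absolute value on a fraction at most $\epsilon/(\alpha\|v\|_\infty)$ of the cube. The slope and intercept of this pattern are therefore within
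$$\epsilon_1:=7N\epsilon/\alpha\lesssim\epsilon$$
of those of $\ell$, in the maximum norm. Call a pattern of $f$ with this property *good*. We have shown that every $\mathbf y\in\mathcal Y$ is within $\alpha$ of a point that has a good pattern and satisfies $|f-\ell|\le\epsilon$.

Call a unit *on* if it is active in all good patterns, *off* if it is active in none, and *switching* otherwise. Let layer $l$ have $a_l$ units that are on and $k_l$ that are switching. Let $\omega_l$ be the largest value of $\|u_l^D-u_l^{D'}\|_\infty$ over good $D,D'$.

**Step 2: optimism requires many units.** We claim that for $H\ge2$,
$$a_l+k_1+\dots+k_l\ge d\quad(1\le l<H),\qquad k_1+\dots+k_H\ge d,\tag{9}$$
and that $\omega_1>\alpha$ for $H=1$.

Put $\zeta=(2B^2)^{H+1}\alpha=(2B^2)^{-3}$. For $\mathbf y\in\mathcal Y$, let $\mathbf x^\pm$ be the points given by Step 1 near $\pm\mathbf y$. The inequality
$$|f(\mathbf x^+)+f(\mathbf x^-)-2f(\mathbf 0)|\le2\zeta\tag{10}$$
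is impossible. Indeed, $\ell$ is odd, so (10) would give $f(\mathbf 0)\le\zeta+\epsilon+\alpha\le3\zeta$. On the other hand, $f$ is $B^{2(H+1)}$-Lipschitz in the maximum norm, so Step 1 gives $f(2\rho\mathbf e_1)\ge2\kappa\rho-3\zeta>3\zeta$. This contradicts $\theta\in\mathcal O$. It remains to derive (10) when the claim fails.

Let $E_i$ be the diagonal projection onto the units of layer $i$ that are on. Put $M_0=I$ and $M_i=E_iW_iM_{i-1}$. Suppose that $H\ge2$ and the inequality in (9) with index $l\le H$ fails. Impose the linear equations
$$(W_iM_{i-1}\mathbf y)_j=0\qquad\text{for every switching unit $j$ of every layer }i\le l.$$
If $l<H$, also impose the $a_l$ equations $M_l\mathbf y=0$. There are fewer than $d$ equations, so they have a solution $\mathbf y\in\mathcal Y$. We show by induction that
$$\|h_i(\mathbf x^\pm)-h_i(\mathbf 0)\mp M_i\mathbf y\|_\infty\le(2B^2)^i\alpha\qquad(0\le i\le l).\tag{11}$$
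This is clear for $i=0$. If it holds for $i-1$, then $z_i(\mathbf x^\pm)=z_i(\mathbf 0)\pm W_iM_{i-1}\mathbf y$ up to an error of at most $\gamma=B^2(2B^2)^{i-1}\alpha$ in each coordinate. There are three cases.

- If unit $j$ is switching, the term $(W_iM_{i-1}\mathbf y)_j$ vanishes. So its activation changes by at most $\gamma$.
- If it is on, both values $z_{i,j}(\mathbf x^\pm)$ are positive. Averaging gives $z_{i,j}(\mathbf 0)\ge-\gamma$, so $|h_{i,j}(\mathbf 0)-z_{i,j}(\mathbf 0)|\le\gamma$.
- If it is off, averaging gives $z_{i,j}(\mathbf 0)\le\gamma$. So $h_{i,j}(\mathbf x^\pm)=0$ and $h_{i,j}(\mathbf 0)\le\gamma$.

In each case the error in (11) is at most $2\gamma$, which completes the induction. If $l=H$, applying the output layer to (11) gives (10). If $l<H$, then $M_l\mathbf y=0$, and (10) follows because each remaining layer is $B^2$-Lipschitz. This proves (9).

For $H=1$, suppose $\omega_1\le\alpha$ and take $\mathbf y=2\rho\mathbf e_1$. The estimates above for units that are on or off need no condition on $\mathbf y$. These units contribute at most $4B^4\alpha$ to the left side of (10). Every switching unit has output weight at most $\omega_1$ in absolute value, so those units contribute at most $6B^2\alpha$. Again (10) follows, and the claim is proved.

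From now on, replace each $a_l$ and $k_l$ by its minimum with $d$, and use only that many units. The inequalities (9) remain true.

**Step 3: each unit confines a weight.** Define
$$s_l=\min\{1,\max(2\epsilon_1,\omega_1,\dots,\omega_l)\}\qquad(0\le l\le H).$$
Thus $2\epsilon_1=s_0\le s_1\le\dots\le s_H\le1$. For a good $D$ we have $\|u_0^D\|_\infty\ge\kappa/2$ and $\|u_l^D\|_\infty\le B^2\|u_{l+1}^D\|_\infty$. It follows that $1\lesssim\|u_l^D\|_\infty\lesssim1$, and hence $\omega_l\lesssim s_l$. We obtain four kinds of pivots.

*(a) A switching unit $j$ of layer $l$.* Let $w$ be column $j$ of $W_{l+1}$. Compare a good pattern $D$ in which the unit is active with one in which it is not. This gives $|\langle w,u_{l+1}^D\rangle|\le\omega_l$. One entry of $w$ is confined with radius $\lesssim s_l$.

*(b) A unit $j$ that is on, in layer $l<H$.* Let $w$ be column $j$ of $W_{l+1}$. If $s_{l+1}>s_l$, some good $D,D'$ have $\|u_{l+1}^D-u_{l+1}^{D'}\|_\infty\ge s_{l+1}$. They satisfy
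$$|\langle w,u_{l+1}^D-u_{l+1}^{D'}\rangle|\le\omega_l .$$
One entry of $w$ is confined with radius $\lesssim s_l/s_{l+1}$. If $s_{l+1}=s_l$, the same holds trivially with center $0$.

*(c) A column $w^j$ of $W_1$.* Let good $D,D'$ attain $\omega_1$, put $u=u_1^D$, and choose $i$ with $|u_i|=\|u\|_\infty$. Write $u_1^{D'}-u=\mu u+v$ with $v_i=0$. Then $|\mu|\lesssim1$. Since both patterns are good,
$$|\langle w^j,u\rangle-\kappa\mathbf 1_{j=1}|\le\epsilon_1,\qquad|\langle w^j,v\rangle+\mu\kappa\mathbf 1_{j=1}|\lesssim\epsilon_1.\tag{12}$$
The first inequality confines $w_i^j$ with radius $\lesssim\epsilon_1$.

The second, with $j=1$, gives $|\mu|\lesssim\epsilon_1+\|v\|_\infty$. Therefore $s_1\lesssim\epsilon_1+\|v\|_\infty$. If $\|v\|_\infty\ge\epsilon_1$, the second inequality confines another entry of $w^j$ with radius $\lesssim s_0/s_1$. Its center does not involve $w_i^j$, because $v_i=0$. If $\|v\|_\infty<\epsilon_1$, then $1\lesssim s_0/s_1$, and the same holds with center $0$.

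*(d) The output bias.* The intercept of a good pattern confines $b_{H+1}$ with radius $\epsilon_1$.

Order the pivots by their matrices, from $W_{H+1}$ down to $W_1$, and put $b_{H+1}$ last. In each column of $W_1$, put $w_i^j$ after the other pivot. For fixed patterns, no center depends on its own pivot or on a later one. So Lemma B.1(b) applies.

**Step 4: multiplying the radii.** Put $a_0=d$. Up to a factor $B^C$, the product of the radii is $\epsilon_1^{d+1}$ times
$$\prod_{l=0}^{H-1}\Big(\frac{s_l}{s_{l+1}}\Big)^{a_l}\prod_{l=1}^Hs_l^{k_l}=s_H^{\,k_1+\dots+k_H}\prod_{l=0}^{H-1}\Big(\frac{s_l}{s_{l+1}}\Big)^{a_l+k_1+\dots+k_l}.$$
For $H\ge2$, every base on the right is at most $1$, and every exponent is at least $d$ by (9). The product is therefore at most $s_0^d$. For $H=1$, it is at most $(s_0/s_1)^d\le(s_0/\alpha)^d$. In both cases the product of the radii is $\lesssim\epsilon^{2d+1}$.

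Finally, classify $\theta$ by the positions of its pivots, the formula used for each center, and the values $s_1,\dots,s_H$ rounded to powers of two. There are at most $B^C\log^H(1/\epsilon)$ classes. By Lemma B.1(b), each has prior mass $\lesssim\epsilon^{2d+1}$. Summing over the classes proves the lemma. ∎

### B.3 Proof of Lemma 3.1

(a) Let the first unit of each hidden layer compute $x_1+4$ on the ball $\|\mathbf x\|_1\le3\rho$, and let all other units equal $1$. Choose the output layer so that the network equals $\ell$. All preactivations are positive on the ball, so every nearby network is affine there.

Near this point, the map from $\theta$ to the slope and intercept is smooth. It has rank $d+1$, as one sees by varying the first row of $W_1$ and $b_{H+1}$. The prior density is positive and continuous, so $\Pi(\mathcal A_\epsilon)\ge c\,\epsilon^{d+1}$ for some $c>0$ and all $\epsilon\le1$.

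(b) Let $B=C\Gamma^2$ with $C$ large, and let $D$ be the pattern at the origin. The quantities $D$, $z_l(\mathbf 0)$ and $u_l^D$, for $1\le l\le H$, do not depend on $W_1$ or $b_{H+1}$. Let $\mathcal E$ be the event that:

- each hidden layer has a unit that is active at the origin;
- all parameters other than $W_1$ and $b_{H+1}$ are bounded by $B$;
- $|W_{H+1}h_H(\mathbf 0)|\le1/\Gamma$.

Each preactivation is symmetric given the earlier layers, so the first condition has probability at least $2^{-H}$. Given bounded hidden parameters, $W_{H+1}h_H(\mathbf 0)$ is a centered Gaussian with standard deviation at most $\Gamma^2(2\Gamma B)^H$. The probability that some parameter exceeds $B$ is exponentially small in $B^2/\Gamma^2$. Together these facts give $\Pi(\mathcal E)\ge\Gamma^{-C}$.

We remove two events from $\mathcal E$. The first is that $|z_{l,j}(\mathbf 0)|<\gamma$ for some unit. It has probability at most $\Gamma^C\gamma$, because the biases have bounded densities.

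The second is that $\|u_1^D\|_\infty<\gamma^H$. In that case $\|u_l^D\|_\infty<\gamma\|u_{l+1}^D\|_\infty$ for some $l$. An active unit of layer $l$ then confines an entry of $W_{l+1}$ with radius $\gamma$. By Lemma B.1(b) and a union bound over entries, this part of $\mathcal E$ also has probability at most $\Gamma^C\gamma$.

Take $\gamma$ to be a small enough negative power of $\Gamma$ that half the mass of $\mathcal E$ remains. Condition on parameters in this remainder, and put $\kappa=\gamma^H/\Gamma$ and $\epsilon'=\kappa\epsilon/4$.

The coordinates of $W_1^\top u_1^D$ are now independent centered Gaussians with standard deviations in $[\kappa,\Gamma^C]$. This vector is within $\epsilon'$ of $\kappa\mathbf e_1$ with probability at least $\Gamma^{-C}\epsilon'^d$. Given any such value, each entry of $W_1$ has mean at most $2\Gamma$ in absolute value and standard deviation at most $\Gamma$. So all entries are bounded by $B$ with conditional probability at least $1/2$. Independently, $b_{H+1}$ makes $|f_\theta(\mathbf 0)|\le\epsilon'$ with probability at least $\Gamma^{-C}\epsilon'$.

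On these events all preactivations are $\Gamma^C$-Lipschitz in $\mathbf x$. Choose $\rho=\gamma\Gamma^{-C}$ small enough that the pattern is constant on $\|\mathbf x\|_1\le3\rho$. Then $|f_\theta-\ell|\le4\epsilon'\le\epsilon$ on this ball. Hence $\Pi(\mathcal A_\epsilon)\ge\Gamma^{-C}\epsilon^{d+1}$. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Warren, 1968; Pollack and Roy, 1993). Let $m\ge n\ge2$. A family of at most $m$ real polynomials of degree at most $k$ in $n$ variables realizes at most $(50km/n)^n$ sign vectors, with signs in $\{-1,0,1\}$.

**Lemma C.2** (Carbery and Wright, 2001). Let $P$ be a nonzero polynomial of degree at most $k$, and let $Z$ be a nondegenerate Gaussian vector. There is a constant $c$, depending on $P$ and the law of $Z$, such that $\mathbb P(|P(Z)|\le u)\le cu^{1/k}$ for all $u>0$.

**Lemma C.3** (Abbasi-Yadkori et al., 2011). Let $\chi_s\in\mathbb R^n$ be predictable with $\|\chi_s\|_2\le b$, and let $\xi_s$ be conditionally $1$-sub-Gaussian. For $\lambda>0$, put $U_t=\lambda I+\sum_{s<t}\chi_s\chi_s^\top$. With probability at least $1-\delta$, for all $t\le T$,
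$$\Big\|\sum_{s<t}\xi_s\chi_s\Big\|_{U_t^{-1}}^2\le n\log(1+Tb^2/\lambda)+2\log(1/\delta).$$
Moreover, it always holds that
$$\sum_{t\le T}\min\big\{1,\|\chi_t\|_{U_t^{-1}}^2\big\}\le2n\log(1+Tb^2/\lambda).$$
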